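# Byzantine Distributed Online Optimization with Weights Fixed Before the Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed online optimization with Byzantine agents, Sahoo, Gokhale and Kalaimani measure regret on a time-varying convex combination of the regular agents' costs. Their weights at time $t$ depend on the costs at time $t$ and on the entire future. We ask whether the weights can be fixed before the costs they multiply are chosen. For trimmed gradient descent they cannot: every such choice gives linear regret. We give a deterministic local algorithm for which they can. It works on every $(2F+1)$-robust graph against every $F$-local adversary. Its regret is $O((\ln T)^3)$ for strongly convex costs and $O(\sqrt T\ln T)$ for convex costs, with constants polynomial in the network size. If the agents know the graph and may use exponential resources, the optimal order $\ln T$ is attained. As a consequence, the guarantee of the local algorithm passes from noisy costs to their means, even when these vary across agents and over time.

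## 1. INTRODUCTION

A network containing Byzantine agents cannot in general minimize the average cost of its regular agents. Su and Vaidya [SV15] therefore proposed minimizing a convex combination of these costs in which at least $\gamma$ agents have weight at least $\beta$. Sundaram and Gharesifard [SG19] studied local filtering algorithms for static costs on robust graphs. Sahoo, Gokhale and Kalaimani [SGK21] carried the relaxation to time-varying scalar costs. They proved that gradient descent with trimmed averaging has regret $O((\ln T)^2)$ for suitable weights $\alpha(t)$.

Those weights are read off from the infinite product of all mixing matrices after time $t$. The matrices depend on the states, so the weight of a cost depends on that very cost. If the costs are noisy, the weights can correlate with the noise. The weighted regret can then be small even though all regular agents have the same mean cost and the network stays away from its minimizer (Section 5).

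We therefore ask whether small regret is possible with *predictable* weights, that is, with $\alpha(t)$ determined before step $t$. The environment may then inspect the weights before choosing the costs.

To our knowledge this question has not been studied. The review in [LTM25] lists [SGK21] and a zeroth-order variant as the existing results on weighted regret, and both use weights induced by the mixing matrices. Dong, Wu, Ling and Tian [DWLT23] consider equal weights and a central server. They show that gradient descent with robust aggregation has linear regret, even for i.i.d. costs, and that momentum restores logarithmic regret in the i.i.d. case. The need for memory against noise was identified in [KHJ21]. Our regret bounds need no server and no statistical assumption.

Our contributions are the following.

- We give a local algorithm whose regret for predictable weights is $O\big(\frac{L^2}{\rho}\ln N\,(\ln^3T+N\ln^2T)\big)$, where $N$ is the number of agents and the costs are $L$-Lipschitz and $\rho$-strongly convex. The weights have $\gamma=F+1$, the value guaranteed in [SGK21], and $\beta=1/(2(F+1)N)$ in place of an exponentially small value.
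- With another step size, the algorithm has regret $O(\sqrt T\ln T)$ for convex costs. This case was left open in [SGK21].
- When the graph is known, we attain regret $O(\ln T)$ with predictable weights. Predictability thus does not change the optimal order in $T$.
- We show that trimmed gradient descent has linear regret for all predictable weights, and that our bound also holds for the means of noisy costs.

Section 2 collects the background and Section 3 states the problem. Section 4 contains the algorithms and their analysis. Section 5 treats noisy costs, and Section 6 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $(a,b]$ for the integers $a+1,\dots,b$. The standard inner product is $\langle\cdot,\cdot\rangle$. The letter $C$ denotes an absolute constant that may change from line to line.

## 2. PRELIMINARIES

### 2.1 Graph Theory

The agents are the vertices of an undirected graph on $\mathcal V=[N]$, $N\ge2$, and $\mathcal N_i$ is the set of neighbours of $i$. A vertex set is *$r$-reachable* if one of its members has at least $r$ neighbours outside it. The graph is *$r$-robust* if, of any two disjoint nonempty vertex sets, at least one is $r$-reachable [LZKS13]. We fix $F\ge1$, and "reachable" will mean $(2F+1)$-reachable.

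In a $(2F+1)$-robust graph every degree is at least $2F+1$, as one sees from the sets $\{i\}$ and $\mathcal V\setminus\{i\}$.

### 2.2 The Adversarial Model

A set $\mathcal A$ is *$F$-local* if $|\mathcal N_i\cap\mathcal A|\le F$ for all $i\in\mathcal V$. The adversaries form a fixed $F$-local set $\mathcal A$, unknown to the other agents. They may collude and send arbitrary, different messages to different neighbours. A missing or malformed value is read as $0$.

The regular agents are $\mathcal R=\mathcal V\setminus\mathcal A$, labelled $[R]$ in the analysis. The degree bound gives $R\ge F+1$.

### 2.3 Two Facts from Online Learning

**Fact 1** (entropic follow-the-regularized-leader, see [Ora19]). Let $P$ be a nonempty closed convex set of stochastic vectors in $\mathbb R^m$, and let $k\in\mathbb N$. There is a deterministic online rule with values in $P$ whose regret against $P$ is at most $L\sqrt{2k\ln m}$ on every sequence of at most $k$ linear losses with coefficients in $[-L,L]$.

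**Fact 2** ([HAK07]). For $\mu$-strongly convex losses on an interval, with derivatives bounded by $G$, projected gradient descent with step $1/(\mu t)$ has regret at most $\frac{G^2}{2\mu}(1+\ln T)$.

## 3. PROBLEM STATEMENT

In step $t$, each regular agent $i$ plays $x_i(t)\in\mathbb R$. The environment then chooses costs $f_t^i$, and agent $i$ observes a subgradient $g_i(t)\in\partial f_t^i(x_i(t))$. The step ends with one round of messages between neighbours. We write $g(t)=(g_i(t))_{i\in\mathcal R}$.

**Definition 1 (Predictable weights).** Stochastic vectors $\alpha(t)\in\mathbb R^R$ are *predictable* if they are given by a fixed rule that computes $\alpha(t)$ from $\mathcal A$ and the history of steps $1,\dots,t-1$.

The rule has to know $\mathcal A$, because the weights are supported on $\mathcal R$. As in [SGK21], the agents never compute the weights. Our weights will lie in the convex set

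$$Q=\Big\{q\in\mathbb R^R\text{ stochastic}:\ \sum_{i\in S}q_i\le1-\frac1{2(F+1)}\ \text{ whenever }|S|=F\Big\}.$$

This set contains the uniform distribution on any $F+1$ or more regular agents. By taking $S$ to index the $F$ largest entries, we see that every $q\in Q$ has at least $\gamma=F+1$ entries of size at least $\beta=1/(2(F+1)N)$.

**Definition 2 (Regret).** The regret of agent $j\in\mathcal R$ is

$$\mathsf{Reg}^j_{\alpha,T}=\max_{z\in\mathbb R}\sum_{t=1}^T\sum_{i\in\mathcal R}\alpha_i(t)\big(f_t^i(x_j(t))-f_t^i(z)\big).$$

The network regret $\mathsf{Reg}_{\alpha,T}$ has $x_i(t)$ in place of $x_j(t)$.

These are the regrets of [SGK21], taken at the least favourable comparator. We use the assumptions of that paper, written with a single radius.

**Assumption 1.** Each $f_t^i:\mathbb R\to\mathbb R$ is convex and $L$-Lipschitz, has a minimizer in $X=[-K,K]$, and is $\rho$-strongly convex on $X$. We allow $\rho=0$.

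**Assumption 2.** The graph is $(2F+1)$-robust and $\mathcal A$ is $F$-local.

Assumption 1 implies that $\rho K\le L$ and that the maximum in Definition 2 is attained in $X$. If a subgradient at $K$ is negative, then $K$ is a minimizer and the agent may replace that subgradient by $0$. The same applies at $-K$. So we may assume

$$g_i(t)\ge0\ \text{ if }x_i(t)=K,\qquad g_i(t)\le0\ \text{ if }x_i(t)=-K.\tag{1}$$

We write $\Pi$ for the projection onto $X$.

## 4. MAIN RESULTS

The local algorithm has two parts. First, the agents agree on robust sums of their subgradients over every dyadic time interval, and combine these into one sequence $h$. The longer intervals correct the bias that accumulates over the shorter ones. The remaining error is of order $\sqrt{|I|}$ on an interval $I$, and it costs regret only when the decision moves during $I$.

Second, the agents feed $h$ to a descent rule with momentum at every dyadic scale. The momentum earns back the cost of moving.

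### 4.1 The Local Algorithm

The agents know $N,F,L,\rho,K$, but neither the graph nor the horizon. For agreement we use a trimmed version of the amortized midpoint algorithm of Charron-Bost, Függer and Nowak [CFN15].

> **Algorithm 1 (one phase of agreement, input $v_i$).**
> 1. Set $\mathrm{lo}_i=\mathrm{hi}_i=v_i$.
> 2. In each of $N$ rounds, exchange these two values with the neighbours. Replace $\mathrm{lo}_i$ by the minimum of itself and the $(F+1)$-th smallest $\mathrm{lo}$ received. Replace $\mathrm{hi}_i$ by the maximum of itself and the $(F+1)$-th largest $\mathrm{hi}$ received.
> 3. Output $(\mathrm{lo}_i+\mathrm{hi}_i)/2$, which is the input to the next phase.

Let $n=2^J$ with $J\ge1$. The *dyadic intervals* are the sets $(k2^j,(k+1)2^j]\subseteq[n]$, and $I$ always denotes one of them. If $|I|\ge2$, its two halves $I',I''$ are its *children*.

For $v\in\mathbb R^n$, put $S_t=v_1+\dots+v_t$ and $S_0=0$. For $t\in I=(a,b]$ define

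$$p_I(t)=2S_{t-1}-\max_{a\le s<t}S_s-\min_{a\le s<t}S_s,\qquad(\Psi v)_t=S_{t-1}+\frac1J\sum_{I\ni t,\ |I|\ge2}p_I(t).$$

The map $\Psi$ is not linear. The value $(\Psi v)_t$ depends only on $v_1,\dots,v_{t-1}$, and $(\Psi v)_1=0$. Set $\kappa=4L\sqrt{\ln N}$.

> **Algorithm 2 (agent $i$).** Run epochs $J=1,2,\dots$ with $n=2^J$, $\tau=2NJ$ and step size $\eta=\eta_J$. An *agreement* consists of $2J$ phases of Algorithm 1 and takes $\tau$ steps.
>
> *Opening stage ($\tau$ steps).* Play $0$. Run an agreement whose input is the average of the agent's plays in the previous main stage, or $0$ if $J=1$. Call the output $u_i$.
>
> *Main stage (steps numbered $t=1,\dots,n$).*
> 1. Play $x_i(t)=\Pi(y_i(t))$, where $y_i(t)=u_i-\eta(\Psi\tilde h^i)_t$. Here $\tilde h^i_s=h^i_{s-\tau}$ for $s>\tau$, and $\tilde h_s^i=0$ otherwise.
> 2. For each $I$ ending at $t$, start an agreement with input $G_i(I)=\sum_{s\in I}g_i(s)$. Call its output $H_i(I)$.
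> 3. When these outputs arrive, process the intervals ending at $t$ from shortest to longest. Let $W=\hat H_i(I')+\hat H_i(I'')$, or $W=0$ if $|I|=1$. Set
> $$\hat H_i(I)=\operatorname{median}\big\{W-\kappa\sqrt{|I|},\ H_i(I),\ W+\kappa\sqrt{|I|}\big\},\qquad c_i(I)=\hat H_i(I)-W.$$
> Finally set $h_t^i=\sum_{I\text{ ends at }t}c_i(I)$.

Agreements run in parallel and may finish during the next opening stage. At most $2\tau+J+1$ of them start in any $\tau$ steps of a main stage. Hence each message up to time $T$ contains $O(N\ln T)$ numbers.

### 4.2 Auxiliary Lemmas

**Lemma 1 (Agreement).** Let $v\in\mathbb R^R$ be the regular inputs. After $P\ge1$ phases, the regular outputs differ by at most $2^{-P}(\max_iv_i-\min_iv_i)$, and they lie in $[\min_{q\in Q}\langle q,v\rangle,\ \max_{q\in Q}\langle q,v\rangle]$.

*Proof.* Consider one phase, and let $m=\min_iv_i$ and $M=\max_iv_i$. Each agent has at most $F$ adversarial neighbours, so $m\le\mathrm{lo}_i\le\mathrm{hi}_i\le M$ throughout.

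Suppose some regular agent ends with $\mathrm{lo}_i>\theta$. We claim that $\{i:v_i>\theta\}$ contains a nonempty set that is not reachable. Let $B_r$ be the set of regular agents with $\mathrm{lo}>\theta$ after $r$ rounds. The sets $B_0\supseteq\dots\supseteq B_N$ are nonempty, so $B_r=B_{r+1}$ for some $r$. If $B_r$ were reachable, one of its members would have $F+1$ regular neighbours with $\mathrm{lo}\le\theta$ and would leave the set. This proves the claim. The symmetric claim holds for $\mathrm{hi}$.

If the final values satisfied $\mathrm{hi}_j<\theta<\mathrm{lo}_i$, the two claims would contradict robustness. So the intervals $[\mathrm{lo}_i,\mathrm{hi}_i]$ share a point $\theta$. Their midpoints lie in $[\frac{m+\theta}2,\frac{M+\theta}2]$, and the range is halved.

Next let $\theta$ be the $(F+1)$-th largest input. If some final $\mathrm{lo}_i$ exceeded $\theta$, there would be a nonempty set $B\subset\mathcal R$ with $|B|\le F$ that is not reachable. The nonempty set $\mathcal R\setminus B$ is not reachable either, because each of its members has at most $F$ neighbours in each of $B$ and $\mathcal A$. This contradicts robustness. Hence every output is at most $(M+\theta)/2$.

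Let $q$ put mass $1/2$ on a largest input and spread the other half evenly over the $F+1$ largest. Then $q\in Q$ and $\langle q,v\rangle\ge(M+\theta)/2$. The lower bound is symmetric. Later phases stay within the range of their inputs. ∎

For the rest of this subsection we fix a main stage. We take regular agent 1 as a reference and drop its index from $H,\hat H,c,h,\tilde h$. With $G(I)=(G_i(I))_{i\in\mathcal R}$, Lemma 1 and the construction give

$$\min_{q\in Q}\langle q,G(I)\rangle\le H(I)\le\max_{q\in Q}\langle q,G(I)\rangle,\qquad\hat H(I)=\sum_{I_1\subseteq I}c(I_1),\qquad|c(I)|\le\kappa\sqrt{|I|}.\tag{2}$$

For singletons $\hat H(I)=H(I)$, since $L\le\kappa$.

Let $\ell(t)$ be the largest power of two dividing $t$, which is the length of the longest dyadic interval ending at $t$. We have $\sum_{j\ge0}2^{-j/2}<3.5$ and $\sum_t\ell(t)\le(J+1)n$. Therefore

$$|h_t|\le4\kappa\sqrt{\ell(t)},\qquad\|h\|_1\le4\kappa n,\qquad\|h\|_2^2\le32\kappa^2Jn.\tag{3}$$

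For $\varphi\in\mathbb R^n$, extended by zero beyond $n$, define

$$\operatorname{osc}_I\varphi=\max_{t\in I}\varphi_t-\min_{t\in I}\varphi_t,\qquad\|\varphi\|_*=\sum_I\sqrt{|I|}\operatorname{osc}_I\varphi,\qquad\mathrm{TV}(\varphi)=\sum_{t=1}^n|\varphi_{t+1}-\varphi_t|.$$

The last two are seminorms. Given weights $\alpha$, write $\hat g_t=\langle\alpha(t),g(t)\rangle$. The next lemma is the source of the predictable weights.

**Lemma 2 (Choice of weights).** There is a rule computing $\alpha(t)\in Q$ from $\varphi_1,\dots,\varphi_t$ and $g(1),\dots,g(t-1)$ such that, in every execution and for every $\varphi$ with $\varphi_1=0$,

$$\langle\varphi,\hat g-h\rangle\le3\kappa\|\varphi\|_*.$$

*Proof.* We first treat the indicator of a set $Z\subseteq[n]$ with $1\notin Z$, where membership of $t$ is known before $g(t)$. Call $I$ *mixed* if it meets both $Z$ and its complement.

*Step 1: a tree of experts.* We define $\sigma_I(t)\in Q$ for $t\in I\cap Z$ recursively, in the manner of [HS97]. If $|I|=1$, it is the uniform vector. Otherwise, run the rule of Fact 1 on $Q$ with the losses $g(t)$, $t\in I\cap Z$. Then use Fact 1 with $m=2$ to mix its output with the vector $\sigma$ of the child containing $t$.

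Put $\Lambda(I)=\sum_{t\in I\cap Z}\langle\sigma_I(t),g(t)\rangle$ and $\kappa_0=\kappa/\sqrt2=2L\sqrt{2\ln N}$. Fact 1 gives

$$\Lambda(I)\le\min_{q\in Q}\sum_{t\in I\cap Z}\langle q,g(t)\rangle+\kappa_0\sqrt{|I|},\tag{4}$$

$$\Lambda(I)\le\Lambda(I')+\Lambda(I'')+\kappa_0\sqrt{|I|}\qquad(|I|\ge2).\tag{5}$$

For singletons, (4) holds because $\kappa_0\ge2L$.

*Step 2: intervals inside $Z$.* We show by induction on $|I|$ that

$$\Lambda(I)\le\hat H(I)+\kappa_0\sqrt{|I|}\qquad\text{if }I\subseteq Z.\tag{6}$$

If $\hat H(I)\ge H(I)$, this follows from (2) and (4). Otherwise $|I|\ge2$ and $\hat H(I)=\hat H(I')+\hat H(I'')+\kappa\sqrt{|I|}$. Then (6) follows from (5) and the induction hypothesis, because $2\kappa_0\sqrt{|I|/2}=\kappa\sqrt{|I|}$.

*Step 3: the whole set.* If $Z$ is nonempty, then $[n]$ is mixed. Apply (5) at every mixed interval and (6) at every maximal interval inside $Z$. A mixed interval has at most one child inside $Z$, so

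$$\Lambda([n])\le\sum_{I\subseteq Z}c(I)+\kappa_0(1+2^{-1/2})\sum_{I\text{ mixed}}\sqrt{|I|}.$$

An interval that ends in $Z$ is either inside $Z$ or mixed. Hence

$$\sum_{t\in Z}h_t\ge\sum_{I\subseteq Z}c(I)-\kappa\sum_{I\text{ mixed}}\sqrt{|I|}.$$

Subtracting gives

$$\sum_{t\in Z}\big(\langle\sigma_{[n]}(t),g(t)\rangle-h_t\big)\le3\kappa\sum_{I\text{ mixed}}\sqrt{|I|}.\tag{7}$$

This is trivial for empty $Z$. The argument also applies to $(-g,-h)$, because (2) and the median are symmetric under a change of sign.

*Step 4: level sets.* For $\theta>0$, let $\sigma^\theta$ be the sequence $\sigma_{[n]}$ built for $g$ and $Z_\theta=\{t:\varphi_t>\theta\}$. For $\theta<0$, build it for $-g$ and $Z_\theta=\{t:\varphi_t<\theta\}$. Set

$$\alpha(t)=\frac1{\varphi_t}\int_0^{\varphi_t}\sigma^\theta(t)\,d\theta,$$

and let $\alpha(t)$ be uniform if $\varphi_t=0$. The integrand changes only at the values $\varphi_1,\dots,\varphi_t$. So $\alpha(t)$ is a finite convex combination of points of $Q$, and it uses only the permitted data. Moreover,

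$$\langle\varphi,\hat g-h\rangle=\int_{\mathbb R}\operatorname{sign}(\theta)\sum_{t\in Z_\theta}\big(\langle\sigma^\theta(t),g(t)\rangle-h_t\big)\,d\theta.$$

An interval $I$ is mixed for $Z_\theta$ only if $\min_I\varphi\le\theta\le\max_I\varphi$. Integrating (7) completes the proof. ∎

**Lemma 3 (Delay).** If $\varphi_1=0$, then $\langle\varphi,h-\tilde h\rangle\le7\kappa\|\varphi\|_*+7\kappa\tau\,\mathrm{TV}(\varphi)$.

*Proof.* The left side equals $\sum_{t=1}^nh_t(\varphi_t-\varphi_{t+\tau})$. By (3) and $\varphi_1=0$, the term $t=n$ is at most $4\kappa\sqrt n\operatorname{osc}_{[n]}\varphi$.

Suppose $t<n$ and $\ell(t)\ge\tau$. Then $t$ and $t+\tau$ both lie in the dyadic interval $I=(t-\ell(t),t+\ell(t)]$, and the term is at most $3\kappa\sqrt{|I|}\operatorname{osc}_I\varphi$. Distinct $t$ give distinct $I$. The terms considered so far thus total at most $7\kappa\|\varphi\|_*$.

For the remaining $t$, the value $h_t$ involves only intervals of length $2^j<\tau$. At most $2\tau/2^j$ intervals of such a length end within any $\tau$ consecutive steps. So the remaining $|h_t|$ in any such window sum to at most $\sum_j2\tau\kappa2^{-j/2}\le7\kappa\tau$. Now use $|\varphi_t-\varphi_{t+\tau}|\le\sum_{s=t}^{t+\tau-1}|\varphi_{s+1}-\varphi_s|$ and exchange the sums. ∎

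The next lemma shows that $\Psi$ pays for its own movement. Inequality (8) is a pathwise form of Doob's maximal inequality, in the spirit of [ABPST13]. Combining strategies over geometric time scales goes back at least to [KP11].

**Lemma 4 (Momentum).** For all $v\in\mathbb R^n$ and $\lambda\ge0$, we have $\mathrm{TV}(\Psi v)\le5\|v\|_1$ and

$$\langle\Psi v,v\rangle-\lambda\|\Psi v\|_*\ge\tfrac12S_n^2-\tfrac32\|v\|_2^2-16\lambda^2J^2n.$$

*Proof.* Fix $I=(a,b]$ with $|I|\ge2$, and let $r_I$ be the maximum minus the minimum of $S_a,\dots,S_b$. Put

$$U_t=S_t-\min_{a\le s\le t}S_s,\qquad V_t=\max_{a\le s\le t}S_s-S_t.$$

Then $p_I(t)=U_{t-1}-V_{t-1}$ and $r_I=U_b+V_b$. Also $U_a=V_a=0$, and

$$U_t=\max(U_{t-1}+v_t,0),\qquad V_t=\max(V_{t-1}-v_t,0).$$

Hence $U_t^2+V_t^2\le U_{t-1}^2+V_{t-1}^2+2p_I(t)v_t+2v_t^2$. Summing, and using $r_I^2\le2(U_b^2+V_b^2)$, we get

$$\sum_{t\in I}p_I(t)v_t\ge\tfrac14r_I^2-\sum_{t\in I}v_t^2.\tag{8}$$

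Since $\sum_tS_{t-1}v_t=\frac12S_n^2-\frac12\|v\|_2^2$, it follows that

$$\langle\Psi v,v\rangle\ge\tfrac12S_n^2-\tfrac32\|v\|_2^2+\frac1{4J}\sum_{|I|\ge2}r_I^2.\tag{9}$$

As $t$ ranges over $I$, the term $S_{t-1}$ varies by at most $r_I$. For an interval $I_1\supseteq I$, the running maximum rises by at most $r_I$ and the running minimum falls by at most $r_I$, so $p_{I_1}$ varies by at most $3r_I$. For $I_1\subsetneq I$ we have $|p_{I_1}|\le r_I$, so each finer scale varies by at most $2r_I$.

There are $J$ scales, and therefore $\operatorname{osc}_I\Psi v\le4r_I$. Now

$$4\lambda\sqrt{|I|}\,r_I\le\frac{r_I^2}{4J}+16\lambda^2J|I|,\qquad\sum_{|I|\ge2}|I|=Jn.$$

Together with (9), this proves the displayed inequality of the lemma.

Finally, $S_{t-1}$ contributes at most $2\|v\|_1$ to the total variation, counting the final drop to zero. Inside $I$, the term $p_I$ moves by at most $2|v_t|$ per step, and its reset to zero has size at most $\sum_{t\in I}|v_t|$. So the average over the scales contributes at most $3\|v\|_1$. ∎

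**Lemma 5 (One main stage).** Put $\delta_J=2K/n^2+10\eta L$. The regular plays at each step differ by at most $\delta_J$. There are predictable weights in $Q$ such that, for all $m\le n$ and $z\in X$,

$$\sum_{t=1}^m\hat g_t\,(x_1(t)-z)\le\frac{(u_1-z)^2}{\eta}+C\eta\kappa^2n(J^2+\tau)+2Ln\delta_J.$$

*Proof.* *Disagreement.* Let $i,j$ be regular. By Lemma 1, $|u_i-u_j|\le2K/n^2$ and $|H_i(I)-H_j(I)|\le2L/n$. The median is 1-Lipschitz in the maximum norm, so induction gives $|\hat H_i(I)-\hat H_j(I)|\le2L|I|/n$.

A partial sum of $h^i$ is a sum of values $\hat H_i(I)$ over disjoint intervals. Hence the partial sums of $h^i$ and $h^j$ differ by at most $2L$. By the definition of $\Psi$, the entries of $\Psi\tilde h^i$ and $\Psi\tilde h^j$ differ by at most $10L$. Thus

$$|x_i(t)-x_j(t)|\le|y_i(t)-y_j(t)|\le\delta_J.$$

By (1), $g_i(t)(x_i(t)-y_i(t))\le0$. It follows that

$$\hat g_t(x_1(t)-z)\le\hat g_t(y_1(t)-z)+2L\delta_J.\tag{10}$$

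*The weights.* Let $e=\hat g-\tilde h$, and apply the rule of Lemma 2 to

$$\varphi=\Psi e-\Psi\tilde h.$$

The entry $\varphi_t$ depends only on $\alpha(s)$, $g(s)$ and $\tilde h_s$ for $s<t$, all of which are determined before step $t$. So this defines the weights recursively, and they are predictable.

By (3), both $\|e\|_2^2$ and $\|\tilde h\|_2^2$ are at most $C\kappa^2Jn$. By (3) and Lemma 4, $\mathrm{TV}(\varphi)\le C\kappa n$. Adding Lemmas 2 and 3 gives

$$\langle\varphi,e\rangle\le10\kappa\big(\|\Psi e\|_*+\|\Psi\tilde h\|_*\big)+C\kappa^2\tau n.$$

Write $\Gamma=\sum_{t=1}^n\hat g_t$. Applying Lemma 4 with $\lambda=10\kappa$ to both $\tilde h$ and $e$, we obtain

$$\begin{aligned}-\langle\Psi\tilde h,\hat g\rangle&=-\langle\Psi\tilde h,\tilde h\rangle-\langle\Psi e,e\rangle+\langle\varphi,e\rangle\\&\le-\tfrac12\Big(\sum_t\tilde h_t\Big)^2-\tfrac12\Big(\sum_te_t\Big)^2+C\kappa^2n(J^2+\tau)\\&\le-\tfrac14\Gamma^2+C\kappa^2n(J^2+\tau).\end{aligned}$$

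Since $(u_1-z)\Gamma-\eta\Gamma^2/4\le(u_1-z)^2/\eta$, this yields

$$\sum_{t=1}^n\hat g_t(y_1(t)-z)=(u_1-z)\Gamma-\eta\langle\Psi\tilde h,\hat g\rangle\le\frac{(u_1-z)^2}\eta+C\eta\kappa^2n(J^2+\tau).\tag{11}$$

The only property of the subgradients used for (11) is $|g_i(t)|\le L$. To stop the sum at $m$, apply (11) to a continuation of the execution in which $g(t)=0$ for $t>m$. The plays and weights up to step $m$ are unchanged. Combining with (10) finishes the proof. ∎

### 4.3 Regret of the Local Algorithm

**Theorem 1 (Regret with predictable weights).** Under Assumptions 1 and 2, Algorithm 2 admits predictable weights $\alpha(t)\in Q$ with the following bounds. They hold for all costs, all adversarial messages, all $T\ge2$ and all $j\in\mathcal R$.

(a) If $\rho>0$ and $\eta_J=8/(\rho2^J)$, then

$$\mathsf{Reg}^j_{\alpha,T}\le CB_T,\qquad B_T:=\frac{L^2}\rho\,\ln N\,\big(\ln^3T+N\ln^2T\big).$$

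(b) If $\rho=0$ and $\eta_J=K/(\kappa J\sqrt{N2^J})$, then

$$\mathsf{Reg}^j_{\alpha,T}\le CLK\sqrt{TN\ln N}\,\ln T.$$

The network regret satisfies the same bounds.

*Proof.* Use uniform weights in the opening stages and the weights of Lemma 5 in the main stages. Let $\delta(t)$ be the largest difference between regular plays at step $t$. For $z\in X$, strong convexity at $x_i(t)$, the Lipschitz bound and $\rho K\le L$ give

$$\sum_i\alpha_i(t)\big(f_t^i(x_j(t))-f_t^i(z)\big)\le\hat g_t(x_1(t)-z)-\frac\rho2(x_1(t)-z)^2+4L\delta(t).\tag{12}$$

The same holds with $x_i(t)$ in place of $x_j(t)$. Every epoch that has begun by time $T$ satisfies $2^J\le T$.

(a) Here $\delta_J\le82L/(\rho2^J)$, so

$$L\sum_{t\le T}\delta(t)\le C\frac{L^2}{\rho}\ln T.\tag{13}$$

For $J\ge2$, the point $u_1$ lies in $X$ and is within $\delta_{J-1}$ of the average play of agent 1 in the previous main stage. As in epoch gradient descent [HK14], Jensen's inequality gives

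$$\frac{(u_1-z)^2}{\eta_J}\le\frac\rho4\sum_{t\in\text{main stage }J-1}(x_1(t)-z)^2+C\frac{L^2}\rho.$$

For $J=1$ the left side is at most $L^2/\rho$. In an opening step, $\hat g_t(x_1(t)-z)\le LK\le L^2/\rho$. Summing Lemma 5 over the epochs yields, for all $z\in X$,

$$\sum_{t\le T}\Big(\hat g_t(x_1(t)-z)-\frac\rho4(x_1(t)-z)^2\Big)\le C\frac{\kappa^2}\rho\sum_{J\le\log_2T}(J^2+NJ)\le CB_T.\tag{14}$$

Now combine (12), (13) and (14).

(b) We have $J^2+\tau\le3NJ^2$. By Lemma 5 and (12), main stage $J$ contributes at most $CK\kappa J\sqrt{N2^J}$. These contributions sum to at most $CK\kappa\sqrt{NT}\ln T$. The number of opening steps is at most $\min(T,CN\ln^2T)\le C\sqrt{NT}\ln T$, and each contributes at most $LK$. ∎

### 4.4 The Optimal Order on a Known Graph

If all regular agents receive the same costs, the weights play no role, and the usual $\Omega(\ln T)$ lower bound for strongly convex costs applies [ABRT08]. This order can be attained if efficiency is set aside. We use the following result.

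**Fact 3** ([FM98]). Consider a synchronous complete network whose faulty set belongs to a known family that is closed under taking subsets. If no three members of the family cover all agents, then there is a deterministic protocol that broadcasts a bit in a bounded number of rounds. All regular agents obtain the same bit, which is the sender's bit if the sender is regular.

**Theorem 2 (Logarithmic regret).** Let Assumptions 1 and 2 hold with $\rho>0$. Suppose the agents know the graph, and message length and computation are unrestricted. Then there are a deterministic algorithm, predictable weights in $Q$, and a number $D$ depending only on the graph and $F$, such that both regrets are at most $CD\frac{L^2}{\rho}(N+\ln T)$.

*Proof.* *Common reports.* No three $F$-local sets cover $\mathcal V$. Otherwise we could take them disjoint. None of them would be reachable, and by the degree bound at least two would be nonempty, contradicting robustness.

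Sets of size at most $F$ are $F$-local. So for any $F$-local $B,B'$, the set $\mathcal V\setminus(B\cup B')$ has at least $F+1$ elements. It also induces a connected subgraph, since none of its components is reachable.

This gives reliable channels, as in [KGSP02]. The sender transmits its value along every simple path to the receiver. The receiver accepts a value if, for some $F$-local $B$ containing neither endpoint, all paths avoiding $B$ deliver it. For regular endpoints, the true value is accepted with $B=\mathcal A$. No other value is accepted, because some path avoids $B\cup\mathcal A$.

By Fact 3, each agent can therefore broadcast $g_i(t)$, rounded towards zero to a multiple of $L/t$, with all bits sent in parallel. For some $D$, all regular agents hold the same report vector $r(t)\in[-L,L]^N$ before step $t+D$. They run a separate copy of the following procedure on each residue class modulo $D$, so that no copy experiences delay.

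*One copy.* For every $F$-local set $B$, keep a point $z_B\in X$ and a number $w_B>0$, initially $0$ and $1$. All agents play

$$x=\frac{\sum_Bw_Bz_B}{\sum_Bw_B}.$$

The numbers $d_B=w_B(x-z_B)$ sum to zero. Let $M$ be the sum of the positive ones, and let $\nu_{B,B'}$ be the uniform distribution on $\mathcal V\setminus(B\cup B')$. Define

$$\alpha^B=\sum_{B':\,d_Bd_{B'}<0}\frac{|d_{B'}|}M\,\nu_{B,B'}$$

if $d_B\ne0$, and $\alpha^B=\nu_{B,B}$ otherwise. The terms of $\sum_Bd_B\alpha^B$ cancel in pairs, so this sum is zero.

When the report $r$ arrives, put $\ell^B(z)=\langle\alpha^B,r\rangle(z-x)+\frac\rho2(z-x)^2$. Multiply $w_B$ by $\exp(-\lambda\ell^B(z_B))$, where $\lambda=\rho/(4L^2)$. Then update $z_B$ by the rule of Fact 2 for $\ell^B$. This use of quadratic surrogate losses follows [EK16].

*Analysis.* Let $\omega=\lambda\langle\alpha^B,r\rangle(x-z_B)$. Then $|\omega|\le1/2$ and

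$$\exp(-\lambda\ell^B(z_B))\le e^{\omega-\omega^2}\le1+\omega.$$

Hence $\sum_Bw_B$ increases by at most $\lambda\langle\sum_Bd_B\alpha^B,r\rangle=0$. In particular $w_{\mathcal A}\le2^N$ at all times, so $-\sum\ell^{\mathcal A}(z_{\mathcal A})\le N/\lambda$, where the sum is over the steps of the copy.

The derivative of $\ell^{\mathcal A}$ is bounded by $3L$ on $X$. Fact 2 then gives, for all $z\in X$,

$$-\sum\ell^{\mathcal A}(z)\le C\frac{L^2}\rho(N+\ln T).$$

Take $\alpha(t)=\alpha^{\mathcal A}$, which is predictable and lies in $Q$. By strong convexity, the regret against $z$ in step $t$ is at most $-\ell^{\mathcal A}(z)+2KL/t$. Summing over the $D$ copies proves the theorem. ∎

## 5. NOISY COSTS

Suppose the costs are random and satisfy Assumption 1 almost surely. Normalize them by $f_t^i(0)=0$. Let $\mathcal F_t$ be a filtration containing the history up to the end of step $t$. Define the *mean costs* by $\bar f_t^i=\mathbb E[f_t^i\mid\mathcal F_{t-1}]$. They may vary with $i$ and $t$, and no independence between agents is assumed.

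**Corollary 1.** In Theorem 1(a), the regret computed with $\bar f_t^i$ in place of $f_t^i$ has expectation at most $CB_T$.

*Proof.* Let $\xi_t=\hat g_t-\mathbb E[\hat g_t\mid\mathcal F_{t-1}]$. The weights and plays at step $t$ are $\mathcal F_{t-1}$-measurable. So (12) holds for the mean costs with $\hat g_t-\xi_t$ in place of $\hat g_t$, almost surely for all $z\in X$ by continuity.

By (13) and (14), the regret for the mean costs is at most

$$CB_T-\min_{z\in X}\sum_{t\le T}\chi_t(z),\qquad\chi_t(z)=\xi_t(x_1(t)-z)+\frac\rho4(x_1(t)-z)^2.$$

Each $\chi_t$ is $(\rho/2)$-strongly convex with derivative bounded by $3L$ on $X$. Fact 2 provides $\mathcal F_{t-1}$-measurable points $z_t$ with

$$-\min_{z\in X}\sum_t\chi_t(z)\le-\sum_t\chi_t(z_t)+\frac{9L^2}\rho(1+\ln T).$$

The claim follows because $\mathbb E\chi_t(z_t)\ge0$. ∎

We compare this with the trimmed gradient descent of [SGK21]. There, an agent discards the $F$ largest and $F$ smallest values received, averages the rest with its own state, and subtracts $g_i(t)/(\rho t)$.

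Take the complete graph on $N\ge4F+1$ agents, which is $(2F+1)$-robust. Let $F$ adversaries always send a value larger than all regular states. Let $K=2$, and define $\psi$ by $\psi(0)=0$ and $\psi'=\Pi$. In each step, choose a regular agent $k_t$ uniformly and independently, and set

$$f_t^i(x)=\psi(x)-\mathbf 1(i=k_t)\,x.$$

Assumption 1 holds with $\rho=1$ and $L=3$. Every regular agent has mean cost $\bar f(x)=\psi(x)-x/R$, with minimizer $1/R$. The example is related to the server example of [DWLT23, Example 3].

**Proposition 1.** In this example, for any fixed initial states and any predictable weights, trimmed gradient descent satisfies

$$\liminf_{T\to\infty}\frac{\mathbb E\,\mathsf{Reg}^j_{\alpha,T}}T\ge\frac12\Big(\frac1{R-F}-\frac1R\Big)^2>0.$$

*Proof.* Each regular agent averages $d=R-F$ regular states, one of which is a largest regular state. Let $s_t$ be the range of the regular states at step $t$, and let $m_t$ be the smallest of the averages formed at that step. All these averages lie in $[\min_ix_i(t)+s_t/d,\ \max_ix_i(t)]$. Hence

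$$s_{t+1}\le(1-1/d)s_t+6/t,$$

and $s_t\le\bar s_t$ for a deterministic sequence $\bar s_t\to0$.

Every regular state at step $t+1$ is at least $m_t-(\Pi(m_t)+\bar s_t)/t$. The state of $k_t$ exceeds this bound by at least $1/t$. Therefore

$$m_{t+1}\ge m_t+\frac1t\Big(\frac1d-\Pi(m_t)-\bar s_t\Big).$$

The right side is nondecreasing in $m_t$, and the deterministic recursion with equality converges to $1/d$. Thus $x_j(t)\ge m_t-\bar s_t\ge1/d-o(1)$, uniformly over the choices of $k_1,k_2,\dots$

For predictable weights, the conditional expected regret in step $t$ against $z=1/R$ is $\bar f(x_j(t))-\bar f(1/R)$. This is at least $\frac12(1/d-1/R)^2-o(1)$. ∎

The proposition is consistent with [SGK21], whose weights can depend on $k_t$. It shows that a bound for those weights need not control the regret for the mean costs. On the same example, Corollary 1 gives $\mathbb E\sum_{t\le T}(x_j(t)-1/R)^2=O((\ln T)^3)$ for Algorithm 2, under every attack that does not see future costs.

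## 6. CONCLUSION

The weights in scalar Byzantine online optimization can be fixed before the costs are chosen, under the same conditions on the graph and the adversary as in [SGK21]. Trimmed gradient descent fails this stronger test. A local algorithm passes it with regret $O((\ln T)^3)$, and the optimal order $\ln T$ is attainable on a known graph.

Compared with trimmed gradient descent, the local algorithm needs to know $N$, $L$ and $K$, and it sends longer messages. We have not optimized its absolute constants or tested it numerically. It remains open whether an efficient local algorithm can attain regret $O(\ln T)$ with predictable weights.
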